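# Locally Popular Clusterings and Locally Optimal Cuts Require Almost Quadratic Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

In a hedonic game with symmetric friendships and enmities, a locally popular partition always exists, and a simple voting dynamics reaches one. We ask whether such a clustering can be found without collecting the data in one place, and show that in the worst case it cannot. If the relations among $n$ agents are split between two parties, every randomized protocol that finds any locally popular partition must exchange $n^{2-o(1)}$ bits. For maximum degree $\Delta$, the bound is $n\Delta^{1-o(1)}$, which nearly matches the cost of sending the whole input. The result is unconditional, and it already holds for finding a locally optimal cut in an unweighted simple graph. Consequently, an algorithm with $n\,\mathrm{polylog}\,n$ memory needs $n^{1-o(1)}$ passes over an adversarially ordered stream for either problem. In contrast, $O(n\log n)$ bits suffice if deviations may win by a margin of a constant fraction of $\Delta$.

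## 1 Introduction

Coalition formation offers a natural criterion for clustering: regard similar data points as friends and dissimilar ones as enemies, and require that no reassignment of a single point wins a majority vote. Csáji, Gundert, Rothe, and Schlotter [11] call such partitions *locally popular*. They show that, for symmetric relations, repeatedly performing winning reassignments finds one in polynomial time. Their algorithm takes near-linear time when degrees are bounded, and they identify high degrees as a limitation for larger data sets.

The usual remedies for large, dense data are sampling, sketching, streaming, and distribution over several machines. These work well for other locally defined solutions. With near-linear memory, a $(\Delta+1)$-coloring can be found in one pass over the edges [3], and a maximal independent set in $O(\log\log n)$ passes [1]. One might expect the same for local popularity, since a solution always exists and any solution will do.

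We show that this expectation is wrong. Two machines that share the relations cannot do substantially better than sending all of them to one machine, however much they interact or compute. The same is true for the textbook case of local search: dividing the vertices of an unweighted graph into two sides so that every vertex has at least half of its neighbors on the other side.

**Related work.** The potential argument for symmetric additively separable hedonic games is due to Bogomolnaia and Jackson [8]. Brandt et al. [9] studied single-agent deviations subject to majority consent. With weights, locally optimal cuts and Nash stable partitions are PLS-complete to find [18, 13]. Without weights, finding a locally optimal cut is P-complete [18]. In the distributed LOCAL model, it requires $\Omega(\min\{\Delta,\sqrt n\})$ rounds [7]. These results do not bound communication, and we know of no earlier superlinear communication bound for our problems.

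Babichenko et al. [6] proved communication lower bounds for local search when the players hold arbitrary functions on the search space. Our players hold only unweighted edges. Polynomial pass lower bounds are known for problems with a prescribed answer, including the lexicographically first maximal independent set [2] and degeneracy, which needs $\tilde\Omega(n^{1/3})$ passes with near-linear memory [4].

We borrow three ideas. The random self-reduction in Section 3, which makes two solutions indistinguishable, follows Raz and Wigderson [16] and Göös and Pitassi [14]. Encoding data in cut values is the basis of lower bounds for cut sketches [5], and Cheng et al. [10] use Hadamard matrices for this purpose. Our cables play a role similar to that of the leverage gadget of Fotakis et al. [12].

**Our contribution.** Theorem 1 shows that, for a worst-case split of the input, finding a locally optimal cut or a locally popular partition takes $n\Delta^{1-o(1)}$ bits. It covers all three preference domains of [11]; see Table 1. Corollary 2 gives the consequences for streaming and query algorithms. Proposition 12 shows that approximate local popularity is much cheaper.

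Table 1: Randomized communication complexity for symmetric games on $n$ agents with unrestricted degrees.

| | locally stable | locally popular |
|---|---|---|
| FEN-B game | $n^{2-o(1)}$ (Thm. 1) | $n^{2-o(1)}$ (Thm. 1) |
| FEN-AF game | $O(n\log n)$ (Rem. 1) | $n^{2-o(1)}$ (Thm. 1) |
| FEN-AE game | open | $n^{2-o(1)}$ (Thm. 1) |

The proof forces a graph to solve about $n$ set intersection problems, each of size about $n$, by reusing the same vertices. The difficulty is that a protocol need not follow the dynamics, so it could output a state that merely claims to have finished. We therefore combine the answers along a tree into short *passwords*, which the graph checks. A password that summarizes $s$ answers should be worth about $s$ units of potential, but one edge is worth only one unit. We resolve this by spreading each table entry over about $s$ edges, while keeping the table size almost quadratic.

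## 2 Preliminaries

In a *symmetric FEN game*, every two of the $n$ agents are friends, enemies, or neutral. An agent's *degree* is its number of friends and enemies. The game has a *type* $(\alpha_f,\alpha_e)$ with $\alpha_f>0>\alpha_e$. An agent receives utility $\alpha_f$ for each friend and $\alpha_e$ for each enemy in its coalition. The types $(1,-1)$, $(n,-1)$, and $(1,-n)$ define *FEN-B*, *FEN-AF*, and *FEN-AE games*.

A *switch* moves one agent to another, possibly empty, coalition. Its *margin* $\Lambda$ is the number of agents whose utility rises minus the number whose utility falls. A partition is *locally popular* if no switch has positive margin. It is *locally stable* if no switch that benefits the mover has positive margin.

Suppose a switch changes the mover's numbers of friends and enemies by $\delta_f$ and $\delta_e$. We call $\delta_f-\delta_e$ its *gain*. By symmetry, the votes of the other agents sum to the gain, so
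$$\Lambda=\delta_f-\delta_e+\operatorname{sgn}(\alpha_f\delta_f+\alpha_e\delta_e).\tag{1}$$
Thus a gain of at least 2 implies a positive margin. In FEN-B games, local stability and local popularity coincide.

A cut of a simple graph is *locally optimal* if no vertex has more neighbors on its own side than on the other.

**Problem definitions.** Alice and Bob know the agents and the type, or the vertex set. Each friendship, enmity, or edge is given to exactly one of them. They have shared randomness and unlimited computation and interaction. On every input, Bob must output a solution with probability at least $2/3$. The cost is the worst-case number of bits exchanged.

We use one external result. In UNIQUE-DISJOINTNESS, the players hold subsets of an $N$-element set with at most one common element, and must decide whether there is one. This requires $\Omega(N)$ bits [15, 17].

**Theorem 1.** *For every $\varepsilon>0$ there are $c>0$ and $\Delta_0$ such that, whenever $\Delta_0\le\Delta\le n$, each of the following tasks requires at least $c\,n\Delta^{1-\varepsilon}$ bits on inputs with $n$ vertices or agents and degrees at most $\Delta$:*

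*(a) finding a locally optimal cut of an unweighted simple graph;*

*(b) finding a locally popular partition of a symmetric FEN game of any given type;*

*(c) finding a locally stable partition of a symmetric FEN-B game.*

Sending the input takes $O(\min\{n^2,n\Delta\log n\})$ bits.

**Corollary 2.** *For the tasks and parameters of Theorem 1, a randomized algorithm that makes $p$ passes over an arbitrarily ordered stream with $s$ bits of memory, and then outputs a solution, satisfies $ps=\Omega(n\Delta^{1-\varepsilon})$. An algorithm that only asks for the number of friendships, enmities, or edges between two sets of its choice needs $\Omega(n\Delta^{1-\varepsilon}/\log n)$ queries.*

*Proof.* The players can simulate a pass with $2s$ bits and a query with $O(\log n)$ bits. □

Sections 3–5 prove Theorem 1. Results marked with ($\star$) are proven in Appendix A.

## 3 Password trees

Fix an integer $D\ge1$. Let $q=2^\kappa$, where $\kappa$ is even and sufficiently large in terms of $D$. A *digit* is an element of $\Sigma=\{0,1\}^\kappa$.

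For $0\le j\le D$, the *nodes* of level $j$ are the words in $\Sigma^{D-j}$. The root has level $D$, the leaves have level 0, and the children of $v$ are the words $vf$ with $f\in\Sigma$. Put $P_j=\Sigma^{D+j+2}$. A *cell* of level $j$ is a pair $(v,p)$ consisting of a node of that level and some $p\in P_j$. Every cell is thus a word of $2D+2$ digits.

**Definition 1.** In PASSWORD-TREE, both players know $\mathbb F_2$-linear maps $L_j:P_{j-1}^{\,q}\to P_j$ for $1\le j\le D$. For each level $j$, Alice holds a labeling $X_j$ and Bob a labeling $Y_j$ of its cells by $\{1,2,3\}$. We call $p$ a *password* of $v$ if $X_j(v,p)=Y_j(v,p)$. It is promised that

- every leaf has a password, and
- applying $L_j$ to any passwords of the $q$ children of a level-$j$ node gives a password of that node.

Bob must output a password of the root.

**Lemma 3.** *Solving $k$ instances of PASSWORD-TREE, all correctly with probability at least $2/3$, requires $\Omega(kq^{2D})$ bits.*

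*Proof.* Divide an instance of UNIQUE-DISJOINTNESS into $k$ parts with $q^{2D}$ elements each. For each part, the players independently construct an instance as follows, using shared randomness.

They choose uniformly random linear maps $L_j$ and a uniformly random assignment $\mathbf p$ of values in $P_0$ to the leaves. Through the maps, an assignment gives every node a value, and hence a cell. The cells given by $\mathbf p$ are the *base cells*.

For each element $t$ of the part, they choose a uniformly random leaf and add a uniformly random nonzero vector to its value. Call the resulting assignment $\mathbf p^t$. Let $c_{t,j}$ be the cell that $\mathbf p^t$ gives to the level-$j$ ancestor of this leaf. Call $t$ *good* if no $c_{t,j}$ is a base cell or equals $c_{t',j}$ for some $t'\ne t$.

To bound the probability that a fixed $t$ is not good, consider the lowest level $j$ with such a coincidence. At level 0, the cell is not a base cell, and it equals a given $c_{t',0}$ with probability at most $2q^{-2D-2}$. For $j\ge1$, minimality implies that the values of the ancestor's children under $\mathbf p^t$ form a different tuple than under $\mathbf p$ or any $\mathbf p^{t'}$. The independent map $L_j$ identifies two distinct tuples with probability $q^{-D-j-2}$. The leaves of $t$ and $t'$ have the same level-$j$ ancestor with probability $q^{j-D}$. A union bound shows that $t$ is good with probability $1-O(D/q^2)$.

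Both players label the base cells 1. On the cells $c_{t,j}$ of a good $t$, Alice writes 1 if she holds $t$ and 2 otherwise, and Bob writes 1 if he holds $t$ and 3 otherwise. All other cells receive the labels $(2,3)$. Finally, both apply the same uniformly random permutation of $\{1,2,3\}$ to the labels of a cell, independently for each cell.

The labels of each cell are now uniform among equal pairs or among unequal pairs. Their distribution therefore depends only on which cells match. The matching cells are those of $\mathbf p$, together with those of $\mathbf p^t$ if $t$ is a good common element. The promise holds, since at most one child of any node has two passwords.

Suppose $t$ is the common element. Consider the ideal experiment in which exactly the cells of $\mathbf p$ and $\mathbf p^t$ match, whether or not $t$ is good. It is symmetric in $\mathbf p$ and $\mathbf p^t$, so the protocol returns the root value of $\mathbf p^t$ with probability at least $1/3$. The real and ideal experiments agree when $t$ is good. Hence, with probability at least $1/4$, the element $t$ is good and Bob obtains $c_{t,D}$, which identifies $t$.

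Bob has at most one such candidate per part, and the players check all candidates with $O(k\log q)$ bits. Four repetitions solve UNIQUE-DISJOINTNESS on $kq^{2D}$ elements. □

## 4 From circuits to FEN games

### 4.1 Networks

**Definition 2.** A *network* is a simple graph whose vertices are called *units*. Each unit $u$ has a positive integer *mass* $\mu_u$, an integer *bias* $\theta_u$, and a *color* $\chi_u\in\{\pm1\}$. An edge $uv$ has sign $s_{uv}=-\chi_u\chi_v$. In a 0/1 state $x$, the *field* of $u$ is
$$\theta_u+\sum_{v\sim u}s_{uv}\mu_vx_v .$$
The state is an *equilibrium* if each unit is *on* ($x_u=1$) exactly when its field is nonnegative.

**Lemma 4.** *Suppose both players know the units of a network of total mass $m$, and its edges are divided between them. Without communication, they can construct an edge-divided simple graph on $O(m)$ vertices such that Bob can decode an equilibrium from any locally optimal cut.*

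*Proof.* We may assume $|\theta_u|\le m+1$. Replace each unit $u$ by $\mu_u$ independent copies and each edge by a complete bipartite graph. Put
$$h_u=\chi_u\Big(2\theta_u+1+\sum_{v\sim u}s_{uv}\mu_v\Big).$$
Write $h_u=h_u^A+h_u^B$, where $h_u^B$ consists of the terms of Bob's edges. Both parts have absolute value at most $K=3m+3$.

Add independent sets $R_0,R_1,R_2$ of sizes $3K$, $2K+1$, and $2K$. Alice joins $R_1$ completely to $R_0\cup R_2$. Each player reserves its own $K$ vertices in each of $R_1$ and $R_2$. Alice joins all copies of $u$ to the same $|h^A_u|$ of her reserved vertices, taken from $R_1$ if $h_u^A>0$ and from $R_2$ otherwise. Bob does the same with $h_u^B$.

Consider a locally optimal cut. Vertices with the same neighborhood of odd size lie on the same side. So $R_0$ lies on one side, which we call $+1$. Counting neighbors then puts $R_1$ on side $-1$ and $R_2$ on side $+1$.

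The copies of $u$ also have odd degree. They therefore share a side $\sigma_u$, and
$$\sigma_u=\operatorname{sgn}\Big(h_u-\sum_{v\sim u}\mu_v\sigma_v\Big).$$
Set $x_u=(1+\chi_u\sigma_u)/2$. The expression in parentheses equals $\chi_u(2\Phi+1)$, where $\Phi$ is the field of $u$. Thus $x$ is an equilibrium. □

**Lemma 5.** *Let $H$ be a graph on $m$ vertices, and regard its edges as enmities. One can add $4m+7$ agents, with relations independent of the edges of $H$, so that for every type, every locally popular partition induces a locally optimal cut of $H$.*

*Proof.* Add friendship cliques $A_0$ and $A_1$ of size $m+2$, whose members are friends with all vertices of $H$. Add a friendship clique $A_2$ of size $2m+3$, whose members are friends with $A_1$ and enemies with $A_0$. All other pairs are neutral.

In a locally popular partition, each clique lies within one coalition. Otherwise, take two separated members and consider the two switches in which one joins the other. Their vectors $(\delta_f,\delta_e)$ sum to $(2,0)$. At least one mover benefits, so by (1) the margins sum to at least 2, a contradiction.

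The clique $A_1$ is with $A_2$, since otherwise a member would gain at least 2 by joining $A_2$. The clique $A_0$ is not with $A_2$, since otherwise a member would gain at least 2 by leaving. Every vertex of $H$ is with $A_0$ or $A_1$, since otherwise joining $A_0$ would gain at least 2.

A vertex that switches between these two coalitions has $\delta_f=0$. By (1), such a switch cannot reduce its number of enemies. □

### 4.2 Cables

Edges influence both of their endpoints. Cables carry a signal in one direction, with only a small effect on its source.

**Definition 3.** A *circuit* is a network with a positive integer *force* $c_u$ for each unit and a set of *cables*. A cable has a *source* unit, a set of *receivers* with a common color and a common force $c$, a sign, and a positive integer *load* $W$. Its *power* is $cW$. The *energy* of a unit $u$ is $c_u\mu_u$.

A *settled state* consists of a state $x$, a *reading* $y\in[0,1]$ for each cable, and an *echo* $e_u\in[0,c_u)$ for each unit, with $e_u=0$ unless $u$ is a source. The field of $u$ now also includes $e_u$ and a term $\pm c_uy$ for each cable it receives, according to the cable's sign. We require that

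- a unit is on exactly when its field is nonnegative, and
- a cable with source $v$ is *read correctly*, meaning $y=x_v$, whenever its receivers that are on have total mass at most its load.

The circuit is *well powered* if every source has mass at least 4, force at least 6, and energy at least 50 times the total power of its cables.

**Lemma 6** ($\star$). *The cables of a well-powered circuit can be replaced by additional units and edges so that every equilibrium of the resulting network gives a settled state. The added mass is at most a constant times the total power. The replacement does not depend on the circuit's edges.*

We use the following terminology.

- Two units are *rivals* if they share a negative edge.
- A unit $u$ *requires* $v$ if they share a positive edge and $\theta_u$ is lowered by $\mu_v$. This contributes $\mu_v(x_v-1)$ to the field of $u$ and $\mu_ux_u$ to that of $v$.
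- A unit $u$ *tests* an inequality $\sum_v\pm x_v\ge\tau$, with $\tau$ an integer, if it receives cables with these signs and $\theta_u$ is lowered by $c_u\tau$. Conjunctions and disjunctions of literals are tested in the usual way.
- A *gate* is a unit with a test and no edges.

Biases are zero apart from the stated adjustments. Unless stated otherwise, a cable has one receiver $u$ and load $\mu_u$. It is then always read correctly, and its power is the energy of $u$. In particular, a gate is on exactly when its test holds.

## 5 Hardness results for local popularity and locally optimal cuts

We build a circuit in which every settled state reveals a password of the root.

### 5.1 Two auxiliary lemmas

For a level $j$, put
$$M=q^{j/2},\qquad b=q+q^2+\dots+q^{j+1},\qquad \beta=q^{j+2}.$$
A *box* is a set $B_1\times\dots\times B_j\times\{w\}\subseteq\Sigma^{D+1}$, where $B_i\subseteq\Sigma$. We call $w\in\Sigma^{D+1-j}$ its *block*.

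**Lemma 7** ($\star$). *For every family of at most $q^{D+3}$ functions $z:\Sigma^{D+1}\to\{0,1\}$, there is a list of boxes, with exactly $\beta$ entries per block, that has the following property. For each $z$ in the family, some sublist covers every point $a$ exactly $b+Mz(a)$ times.*

The next lemma prevents the two sides of a dense table from keeping each other on.

**Lemma 8.** *Let* rows *and* columns *be two disjoint sets of units of mass $g$, each divided into blocks of size at most $\beta$. Suppose two rows, or two columns, are rivals if their blocks differ and are nonadjacent otherwise. The* outer field *of a unit is its field without the contributions of edges to rows and columns. If all their outer fields in a settled state are at most $Z\ge0$, then every row or column that is on has outer field at least $-Z-2\beta g$.*

*Proof.* Let $R$ rows and $C$ columns be on. A row that is on has outer field at least $g(R-\beta-C)$, and a column that is on has outer field at least $g(C-\beta-R)$. For a row, the claim is immediate if $C=0$, and otherwise follows by adding the two bounds. Columns are symmetric. □

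### 5.2 The construction

Put $G=q^{20}$. Let $\lambda$ be the least power of two that is at least $\kappa^2$, and put $w_j=\lambda^{5j}G^2q^{j-1}$. Table 2 gives the masses and energies of the units defined below, and hence their forces.

Table 2: Parameters of the units at level $j$.

| unit | mass | energy |
|---|---|---|
| node latch | $Gq^{j+6}$ | $\lambda^2w_j$ |
| node comparator | $G$ | $\lambda w_j$ |
| flag | $GM/2$ | $w_j$ |
| chooser | $Gq^j$ | $w_j/\lambda$ |
| pointer bit | $G$ | $w_j/\lambda^2$ |
| tap | $G$ | $G^2q^{j-2}$ |
| counter | $G$ | $G^2q^{j-4}$ |
| hint bit | $G$ | $G^2q^{j-7}$ |
| password latch | $Gq^{j+6}$ | $G^2q^{j-9}$ |
| password comparator | $G$ | $G^2q^{j-10}$ |
| go gate | $G$ | $G^2q^{j-11}$ |
| selector | $Gq^{j+5}$ | equal to mass |
| digit unit | $Gq^{j+3}$ | equal to mass |
| row, column | $G$ | equal to mass |

**Registers.** Every level $j$ has gates, called *hint bits*, that spell a *hint* in $P_j$. Every level $j<D$ has $\kappa$ gates, called *pointer bits*, that spell a digit $d_j$. Their tests are specified later. The pointers define a path from the root $v_D$ by $v_j=v_{j+1}d_j$.

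Level $D$ has one register, *responsible* for the root. Each level $j<D$ has one register for every $f\in\Sigma$, responsible for $v_{j+1}f$. The *wish* of a register is the cell formed by the node it is responsible for and the hint of its level. Each bit of the wish is a constant, a pointer bit, or a hint bit.

A register contains the following units.

- For each bit position $t$ of a cell, there are two rival *latches* $(t,0)$ and $(t,1)$. Latch $(t,\nu)$ tests whether bit $t$ of the wish is $\nu$. We distinguish node latches and password latches according to the position $t$.
- Each latch has a *comparator* gate, which tests that the latch is on and agrees with the wish.
- A *go gate* tests that at least as many comparators are on as there are bit positions.
- There are six lookup gadgets, defined below. For each $\sigma\in\{1,2,3\}$, one stores the indicator table of $X_j=\sigma$ and one stores that of $Y_j=\sigma$.
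- For each $\sigma$, a *flag* has positive edges to all columns of these two gadgets, and its bias is lowered by $2G(b+M)$. It tests that at least as many node comparators are on as there are node bit positions.
- For each password position $t$, a *tap* requires latch $(t,1)$ and tests that at least one of the three flags is on.

We call a register *flagged* if one of its flags is on.

**Lookup gadgets.** Split a cell into halves $a,a'\in\Sigma^{D+1}$, and let $T(a,a')$ be the table to be stored.

First apply Lemma 7 to the functions $T(a,\cdot)$. Create a *column* for each entry of the resulting list, and let $\mathcal C_a$ be the sublist for $T(a,\cdot)$. There are $q^{D+3}$ columns. Then apply Lemma 7 to the functions $a\mapsto[\gamma\in\mathcal C_a]$, one for each column $\gamma$. Create a *row* for each entry of this second list, and let $\mathcal R_\gamma$ be the sublist for $\gamma$.

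Join each column $\gamma$ to the rows in $\mathcal R_\gamma$ by positive edges, and lower its bias by $G(b+M)$. Attach the rows to the latches of the first half as follows.

- For each digit position $i\le j$ and each $f\in\Sigma$, a *digit unit* $(i,f)$ requires the latches that spell $f$ at position $i$.
- For each block, a *selector* requires the latches that spell this block at positions $j+1,\dots,D+1$. These selectors are mutual rivals.
- A row with box $B_1\times\dots\times B_j\times\{w\}$ requires the selector of $w$. It has positive edges to all digit units $(i,f)$ with $f\in B_i$, and its bias is lowered by $j$ times the mass of a digit unit.
- Rows in different blocks are rivals.

Attach the columns to the second half in the same way.

All units of the gadget have force 1 and test that the go gate is on. The rows share one cable of load $G\beta$, and so do the columns. The selectors of each half share one cable whose load is the mass of one selector.

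**Pointers and hints.** Each register at a level $j<D$ has a *chooser*, which tests that none of its flags is on. The choosers of a level are mutual rivals. A pointer bit is the disjunction of the choosers whose index $f$ has a 1 in that position.

The hint of level $j+1$ is $L_{j+1}$ applied to the taps of level $j$. Each of its bits is the parity of a set $S$ of taps. To compute it, use *counter* gates at level $j$ that test whether at least $1,2,\dots,|S|$ of these taps are on. The hint bit tests that the alternating sum of these counters is at least 1.

**The scanner.** It remains to supply the hint of level 0. Put $g=G/q^2$.

- For each leaf $v$, a *leaf selector* of mass $gq$ and force $3g$ tests the conjunction $v_0=v$. Leaf selectors are mutual rivals. Each pointer bit feeds them through two cables, one per sign, of load $gq$.
- Each leaf has a block of two rows, one for Alice and one for Bob, of mass $g$ and force 1. Both require its leaf selector. Rows of different leaves are rivals.
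- Each $(p,\sigma)\in P_0\times\{1,2,3\}$ has a column of mass $g$, force $g$, and bias $-2g$. All these columns are mutual rivals.
- Alice's row of $v$ has a positive edge to column $(p,\sigma)$ if $X_0(v,p)=\sigma$. Bob's row has one if $Y_0(v,p)=\sigma$.

A hint bit of level 0 is the disjunction of the columns whose $p$ has a 1 in that position.

**Lemma 9.** *The construction is a well-powered circuit whose total mass and total power are $O(q^{D+42})$. Both players know its units and cables, and each possible edge is determined by one player's input.*

*Proof.* Give rows and flags color $+1$ and columns color $-1$. Give digit units and selectors, including leaf selectors, the color opposite to that of their rows or columns. Give the latches of the first and second halves colors $+1$ and $-1$, respectively, and each tap the color opposite to its latch. Give all remaining units color $+1$. Every edge then has the required sign.

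The labels affect only edges within a lookup gadget, which depends on one player's table, and the edges from a player's scanner rows to the scanner columns.

All forces are integers, and all sources have mass and force at least 6. For large $q$, the following comparisons give the required factor of 50.

- A latch feeds one comparator. A comparator feeds the go gate and, in a node position, three flags. In each case, the energy falls by a factor of at least $\lambda$.
- A flag feeds at most one chooser, with a fall of $\lambda$, and $O(\kappa)$ taps, with a fall of at least $q$.
- A chooser feeds at most $\kappa$ pointer bits, with a fall of $\lambda$.
- A pointer bit of level $j$ feeds at most $4Dq$ latches and comparators of lower levels, with a fall of at least $\lambda q$. It also feeds two scanner cables of power $3G^2q^{-3}$.
- A tap feeds $O(\kappa^2q)$ counters, a counter feeds one hint bit, and a hint bit feeds at most $4q$ units. Each fall is at least $q^2$.
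- The cables of a go gate have total power $O(Gq^{j+5})$, while its energy is $Gq^{j+9}$.
- A scanner column has energy $G^2q^{-4}$ and feeds $O(\kappa)$ hint bits of energy $G^2q^{-7}$.

The total mass is $O(\kappa Gq^{D+7})$. Outside the scanner, there are fewer than $q^2$ sources, each of energy at most $G^2q^D$. The scanner has $3q^{D+2}$ sources of energy $G^2q^{-4}$. So the total power is $O(G^2q^{D+2})=O(q^{D+42})$. □

### 5.3 Correctness

**Lemma 10.** *In every settled state, the following hold for each register.*

*(a) If it is flagged, its taps spell a password of the node it is responsible for.*

*(b) If the hint of its level is a password of that node, it is flagged.*

*Proof.* We first restrict which units can be on, without assuming that shared cables are read correctly.

A selector receives at most $G\beta$ from its rows or columns. This is less than the mass of a selector or a latch. Hence at most one selector per half of a gadget is on, and its required latches are on.

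A latch therefore receives at most $6Gq^{j+5}+6Gq^{j+4}+G$ from selectors, digit units, and its tap. Its echo is below $G$, and its test contributes at most zero. The sum is less than the mass of its rival. So at most one latch per position is on.

Apply Lemma 8 to a lookup gadget, with $Z=DGq^{j+4}$. A row or column whose selector is off has outer field at most
$$Z-Gq^{j+5}<-Z-2\beta G,$$
so it is off. Thus at most $\beta$ rows and $\beta$ columns are on, and all cables into the gadget are read correctly.

A digit unit now receives at most $G\beta$ from rows or columns, so it is on only if its required latches are. In particular, at most one digit unit per position is on. The mass of a digit unit exceeds $G\beta+GM/2$. Consequently, a row is on only if the latches spell a complete first half $a$ that lies in its box. The same holds for columns and the second half $a'$.

Suppose column $\gamma$ is on. Its flag contributes at most $GM/2$, so more than $b$ rows of $\mathcal R_\gamma$ are on. Hence $a$ is complete. Exactly $b+M[\gamma\in\mathcal C_a]$ rows of $\mathcal R_\gamma$ have a box containing $a$, so $\gamma\in\mathcal C_a$. The number $N_T$ of columns that are on therefore satisfies
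$$N_T\le b+M\,T(a,a'),\tag{2}$$
and $N_T=0$ if the latches do not spell a complete cell.

**Proof of (a).** The field of flag $\sigma$ is
$$G\,(N_T+N_{T'}-2b-2M)-c\,r+e,\tag{3}$$
where $T,T'$ are its two tables, $r$ is the number of node positions whose wished latch is off, and $0\le e<c<GM$.

If this field is nonnegative, then (2) gives $r=0$ and $N_T+N_{T'}>2b+M$. So the latches spell a complete cell of the correct node, and both players label this cell $\sigma$. Three times the force of a tap is less than the mass of a latch. Hence, in a flagged register, each tap is on exactly when its latch is.

**Proof of (b).** Suppose that the hint is a password but no flag is on. Then all taps are off.

Assume first that the go gate is off. A column has at most $b+M$ adjacent rows that are on, so its field is at most $-1$. Thus all columns are off. It follows in turn that all rows, digit units, and selectors are off. A latch that disagrees with the wish now has negative field and is off. Its rival then has nonnegative field and is on. This turns the go gate on, a contradiction.

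So the go gate is on, and the latches spell the wish $(a,a')$. The following units have nonnegative fields, in this order: the matching digit units and selectors, the rows whose boxes contain $a$, and the columns of $\mathcal C_a$ whose boxes contain $a'$. Thus (2) holds with equality in every gadget. For the common label $\sigma$ of the wished cell, (3) equals $e\ge0$. That flag is on, again a contradiction. □

**Lemma 11.** *If the promise of PASSWORD-TREE holds, the root register is flagged in every settled state.*

*Proof.* We first show that the hint of level 0 is a password of $v_0$.

For any readings, the test of a leaf selector contributes at most zero, and its rows contribute at most $2g$. Hence at most one leaf selector is on, and their cables are read correctly. A failed test costs at least $3g$, so exactly the selector of $v_0$ is on.

Apply Lemma 8 with $Z=0$ and $\beta=2$, treating each scanner column as a block. It shows that only the rows of $v_0$ can be on. Both have nonnegative field, so both are on. A scanner column is therefore on exactly when it is adjacent to both rows and no other column is on. Since $v_0$ has a password, exactly one column is on, and it supplies a password as the hint.

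Now suppose that the register responsible for $v_j$ is not flagged, where $j\ge1$. If all registers of level $j-1$ were flagged, their taps would spell passwords of all children of $v_j$, by Lemma 10(a). The hint of level $j$ would then be a password of $v_j$, contrary to Lemma 10(b).

So some register of level $j-1$ is not flagged. A chooser's force is less than its mass, so it is on exactly when its test holds and no rival is on. Exactly one chooser of level $j-1$ is therefore on, and its register is not flagged. This is the register responsible for $v_{j-1}$.

If the root register were not flagged, induction would show that the register responsible for $v_0$ is not flagged. This contradicts Lemma 10(b). □

*Proof of Theorem 1.* Apply Lemmas 6 and 4 to the circuit, and then Lemma 5 if the target is a game. By Lemma 9, the players can do this without communication, and for large $q$ the result has at most $q^{D+43}$ vertices or agents. By Lemmas 10(a) and 11, Bob can decode a root password from any solution.

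We may assume $\varepsilon<1$. Choose $D\ge86/\varepsilon$, and let $q$ be the largest power of 4 with $q^{D+43}\le\Delta$. Take the disjoint union of the constructions for $k=\lfloor n/q^{D+43}\rfloor$ instances, and pad it to size $n$ with isolated vertices or agents. All degrees are at most $\Delta$. A solution restricts to a solution of each part, since the margin of a switch depends only on the mover's friends and enemies.

By Lemma 3, the communication is
$$\Omega(kq^{2D})=\Omega(nq^{D-43})=\Omega\big(n\Delta^{(D-43)/(D+43)}\big)=\Omega(n\Delta^{1-\varepsilon}).$$
This proves (a) and (b). Statement (c) follows from (b) and (1). □

## 6 Cheaper stability guarantees

**Proposition 12.** *For symmetric FEN games with degrees at most $\Delta$ and for $0<\eta\le1$, a deterministic protocol with $O(\eta^{-3}n\log n)$ bits finds a partition in which every switch has gain at most $\eta\Delta$, and hence margin at most $\eta\Delta+1$.*

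*Proof.* Put $r=\eta\Delta$ and start from singletons. To *inspect* an agent $i$, each player names the coalitions in which it sees more than $r/8$ friends of $i$. The players exchange their counts of $i$'s friends and enemies in these coalitions and in $i$'s own. If a switch to a named or empty coalition has gain above $r/4$, they perform the best such switch. An inspection costs $O(\eta^{-1}\log n)$ bits.

An unnamed coalition contains at most $r/4$ friends of $i$, so joining it gains at most $r/4$ more than leaving alone. After the inspection, every switch of $i$ therefore has gain at most $r/2$.

Inspect every agent once. Inspect it again whenever one player has seen more than $r/8$ moves by its friends or enemies since its last inspection. Each such move changes a gain by at most 2, so all gains are at most $r$ at termination.

The number of friendships minus the number of enmities within coalitions rises by more than $r/4$ per move and has range at most $n\Delta$. Hence there are at most $4n/\eta$ moves and $O(n/\eta^2)$ inspections. □

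**Remark 1.** In a symmetric FEN-AF game, the connected components of the friendship graph form a locally stable partition, since no switch benefits the mover. Alice can send a spanning forest of her friendships with $O(n\log n)$ bits. Thus, in this domain, passing from local stability to local popularity raises the communication from near-linear to almost quadratic.

## 7 Conclusion

Finding an exactly locally popular partition, or a locally optimal cut, can require nearly as much communication as learning the whole input. The bound applies to every protocol, regardless of initialization, pivot rule, or computing power. For streaming or distributed clustering with worst-case guarantees, one must therefore relax the criterion or restrict the data.

Our bounds are asymptotic and use a worst-case split of the relations. They do not bound the running time of algorithms that hold the whole graph in memory. We leave open the communication complexity of local stability in FEN-AE games, the optimal dependence on $\eta$ in Proposition 12, and the model in which every agent knows all of its own relations.

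## Appendix A  Omitted proofs

### A.1 Proof of Lemma 6

Fix a source $v$ whose cables have total power $P$. For a cable with receiver force $c$ and load $W$, create $c$ *ports* of mass 1 and bias $-(W+1)$. Join each port to all receivers, choosing its color so that these edges have the cable's sign.

Give each port $W+1$ private *strands*. A strand is a path of one or two units of mass 2 whose last unit is joined to the port. Its first unit has bias $-3$, and its second unit, if present, has bias $-2$. There are at most $2P$ strands in total.

Divide the strands into at most $\lceil 8P/\mu_v\rceil$ groups, each with fewer than $\mu_v/2$ strands. This is possible since $\mu_v\ge4$. For each group, create a *driver* of mass 3 and bias $-\mu_v$, joined to $v$ and to the first unit of each strand in the group. Choose the strand lengths so that colors alternate from $v$ to each port. All edges along the way are then positive. The added mass is $O(P)$.

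In an equilibrium, a driver receives less than $\mu_v$ from its strands, so it copies $v$. The first unit of a strand receives at most 2 from its successor, so it copies its driver. A second unit receives at most 1 from the port, so it copies the first.

Apart from its receivers, a port thus has field $W+1$ if $v$ is on and $-(W+1)$ otherwise. It copies $v$ whenever the receivers that are on have total mass at most $W$. Take the reading of a cable to be the fraction of its ports that are on.

Finally, take $e_v$ to be the contribution of the drivers to the field of $v$. Then
$$0\le e_v\le 24P/\mu_v+3\le0.48\,c_v+3<c_v .$$
This gives a settled state. □

### A.2 Proof of Lemma 7

We express $Mz$ as an integer combination of randomly signed Hadamard functions. The rounding error of each scale is corrected at the next smaller scale.

For each scale $k=j,j-1,\dots,0$, choose independent uniform signs $\xi_{k,i}(f)$ for $i\le k$ and $f\in\Sigma$. For $r\in\Sigma^k$ and $w\in\Sigma^{D+1-k}$, define
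$$\psi_{k,r,w}(a)=[(a_{k+1},\dots,a_{D+1})=w]\prod_{i\le k}\xi_{k,i}(a_i)(-1)^{\langle r_i,a_i\rangle}.$$
For fixed $k$, these functions form an orthogonal basis, and each has squared norm $q^k$.

For each $z$, start with the residual $g_j=Mz$. We maintain that $g_k$ is integer-valued and $\|g_k\|_\infty\le\kappa q^{(k+1)/2}$. By Hoeffding's inequality, a sum of $t$ independent mean-zero terms of absolute value at most $A$ exceeds $\kappa A\sqrt t$ in absolute value with probability at most $2e^{-\kappa^2/2}$. We use this only $q^{O(D)}$ times over the entire family. Hence all the following bounds hold simultaneously with positive probability.

The signs of scale $k$ are independent of $g_k$. Compute $\langle g_k,\psi\rangle$ by summing over $a_1,\dots,a_k$, one coordinate at a time. Each summation uses fresh signs and increases the maximum absolute value by a factor of at most $\kappa\sqrt q$. Every coefficient of $g_k$ in the basis therefore has absolute value at most
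$$q^{-k}(\kappa\sqrt q)^k\,\kappa q^{(k+1)/2}=\kappa^{k+1}\sqrt q\le q-1 .$$

Round each coefficient independently to a neighboring integer $m_\psi$, preserving its expectation, and put $g_{k-1}=g_k-\sum_\psi m_\psi\psi$. At each point, this residual is a sum of $q^k$ independent rounding errors. So $\|g_{k-1}\|_\infty\le\kappa q^{k/2}$, as required. At scale 0, the basis consists of point indicators and the coefficients are already integers, so no error remains. Summing over the scales gives
$$Mz=\sum_\psi m_\psi\psi,\qquad |m_\psi|\le q .$$

The signs of the $k$ factors divide the support of a function $\psi$ of scale $k$ into at most $2^k$ boxes. On each, $\psi$ has a constant value $s\in\{\pm1\}$. Put $2q$ copies of each such box in the list, and put $q+sm_\psi$ of them in the sublist for $z$. The list itself is the same for all $z$.

A point $a$ lies in the support of exactly $q^k$ functions of scale $k$. The sublist therefore covers it exactly
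$$q\sum_{k=0}^jq^k+\sum_\psi m_\psi\psi(a)=b+Mz(a)$$
times. Each block supports $q^j$ functions per scale, so it has at most $2^{j+2}q^{j+1}\le\beta$ entries. Pad each block to $\beta$ entries with arbitrary boxes that belong to no sublist. □
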